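\documentclass[reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{Untrained quantum circuits are universal resources for classical models with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
This paper shows that a classical model can obtain the full power of a quantum computer from a circuit in which every gate is an independent Haar random two-qubit unitary. For the standard one-dimensional brickwork circuit, it is enough that the model chooses, as the circuit runs, which qubits to measure in the computational basis. A second theorem gives two-dimensional architectures of constant depth for which it is enough to choose only the classical input bits, or only the bases of the final single-qubit measurements, again adaptively. In each case a single draw of the gates serves all computations up to a given size, and the model runs in polynomial time. Thus, unless quantum computers can be simulated efficiently, an untrained circuit with feedback has an advantage that requires no match between the circuit and the problem.
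\end{abstract}

\maketitle

\section{Introduction}

Parameterised quantum circuits can be very hard to train \cite{McClean}. Several proposals therefore draw the circuit at random and train only the classical computation around it, among them quantum reservoir computing \cite{Fujii} and quantum random kitchen sinks \cite{Wilson}. Herbert \cite{Herbert} asked whether there is any problem-independent reason to expect such a resource to help. He compared resource circuits by their classical cost, averaged over all achievable computational effects. He found that a Haar random circuit ties with every circuit that achieves the same effects, and that the average is exponential whichever circuit is used.

That average is dominated by tasks that no computer performs efficiently. It leaves open what an untrained circuit of polynomial size can do for a particular task, such as factoring, that has an efficient quantum algorithm. This paper answers the question for models with \textit{feedback}, that is, models that may react to measurement outcomes during a run. With feedback, an untrained circuit can do everything that a quantum computer can.

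Theorem~\ref{thm:brick} in Section~\ref{sec:brick} proves this for the random brickwork circuit on a line. The model applies no gates and resets no qubits: it only decides where to measure. Theorem~\ref{thm:shallow} in Section~\ref{sec:shallow} takes that freedom away, at the price of a purpose-built wiring diagram. Every qubit is then measured exactly once, the depth is constant, and the model controls either the input bits or the measurement bases.

\subsection{Random circuits as computational resources}

Much of the previous evidence points the other way. Gross, Flammia and Eisert \cite{GFE} and Bremner, Mora and Winter \cite{BMW} showed that a Haar random state is useless for measurement-based computation. In the latter work the classical controller has feedback and may depend arbitrarily on the state. Low extended the former result to pseudo-random states \cite{Low}. For circuits of random two-qubit gates on any architecture, Angrisani \textit{et al.}\ showed how to estimate fixed observables classically \cite{Angrisani}.

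The known positive results stop short of useful computation. Shallow random circuits can generate long-range entanglement when measured, which gives an advantage over \textit{shallow} classical circuits \cite{BeneWatts,McGinley}. Hardness of approximate sampling against polynomial-time computers rests on further conjectures \cite{Bouland}, and the task is defined by the random circuit itself. Suzuki \textit{et al.}\ \cite{Suzuki} embed arbitrary circuits in monitored brickwork circuits in order to bound exact state complexity, but the embedding fine-tunes the gates and post-selects outcomes. Finally, almost any gate is universal for a user who decides where to apply it \cite{Lloyd}, a freedom that is absent here. We know of no earlier universality result for a fixed circuit of independent Haar random gates.

\subsection{Analogy with lottery tickets}

A large random neural network contains a subnetwork close to any given small network, and pruning exposes it \cite{Malach}. Similarly, a large random circuit contains patches that happen to be close to a small programmable processor. However, the gates between these patches cannot be pruned, and they scramble the data. The difficulty appears circular: correcting more damage needs a larger processor, larger processors are rarer, and so the data must travel further.

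The main work of this paper is to break this circle. We construct connections, made of typical gates, whose error and whose size at the two ends do not depend on how rare the processors are. In Section~\ref{sec:brick} these are tapered wires. They use the known principle that scrambling hides information from measurements \cite{Choi,Gullans}. In Section~\ref{sec:shallow} they are switchboards, in which a weak dependence on the input bits is amplified by series and parallel composition, in the spirit of Moore and Shannon's relay networks \cite{Moore}.

\section{Classical models with feedback from an untrained quantum circuit}

An \textit{architecture} is an arrangement of two-qubit gates. An \textit{untrained circuit} $U$ is obtained by drawing each gate independently from the Haar measure on $\mathrm{U}(4)$. A \textit{model} is a polynomial-time classical algorithm that may read the digits of the gates, and that interacts with $U$ through one of three interfaces. Each of its choices may depend on the outcomes seen so far.

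\begin{defn}
\label{def:monitor}
In the \textbf{monitoring interface}, $U$ acts on $\ket{0\dots0}$. After each layer the model chooses a set of qubits to measure in the computational basis. These qubits remain in the states in which they are found.
\end{defn}

\begin{defn}
\label{def:input}
In the \textbf{input interface}, $U$ acts on a computational basis state $\ket{x}$, and each qubit is measured in the computational basis after its last gate. The model supplies the bits of $x$ one at a time. It may read an output bit once it has supplied every input bit in the past light cone of that output.
\end{defn}

\begin{defn}
\label{def:state}
In the \textbf{state interface}, the model receives $U\ket{0\dots0}$ and measures the qubits one at a time, in single-qubit bases of its choice.
\end{defn}

\begin{remark}
Definition~\ref{def:input} is Herbert's notion of a circuit acting as a resource \cite{Herbert}, with feedback added. Definition~\ref{def:state} is the setting of Refs.~\cite{GFE,BMW}.
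\end{remark}

A \textit{target} of size $S$ is a quantum circuit $C$ with at most $S$ qubits and $S$ gates. Let $P_C$ be its output distribution on the all-zero input; a classical input can be built into $C$. We use the finite universal gateset of Ref.~\cite{AB}, to which other gatesets reduce by the Solovay--Kitaev theorem.

\begin{defn}
\label{def:universal}
A family of architectures, constructible in time $\mathrm{poly}(S)$, is \textbf{universal} for an interface if there is a model with the following property. With probability at least $1-2^{-S}$ over $U$, for every target $C$ of size $S$, the output of the model given $C$ is within $2^{-S}$ of $P_C$ in total variation distance.
\end{defn}

The order of the quantifiers matters: the target may be chosen after the gates have been drawn.

\section{A random brickwork circuit can be programmed by choosing where to measure}
\label{sec:brick}

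\subsection{Components of constant accuracy suffice}

We use the one-dimensional threshold theorem in its combinatorial form.

\begin{thm}[Aharonov and Ben-Or {\cite[Secs.~7 and 11]{AB}}]
\label{thm:AB}
There is a constant $A$ such that, from a target $C$ and an integer $r$, one can construct in time $\mathrm{poly}(S,A^r)$ a circuit $C_r$ with the following properties. It acts on a line, uses resets and finitely many kinds of nearest-neighbour gate, and ends with measurement and efficient classical decoding. Its locations (gates, resets and idle steps) are the leaves of $\mathrm{poly}(S)$ trees of height $r$, in which each vertex has at most $A$ children.

Call a leaf damaged if it is faulty, and any other vertex damaged if at least two of its children are. If no root is damaged, the decoded output has distribution $P_C$, whatever the faults do to the qubits at the faulty locations.
\end{thm}

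As is standard, the faults may share an environment, since the argument tracks only which qubits are affected (see also Ref.~\cite{AGP}).

Call the qubits of $C_r$ \textit{data qubits}. We split each time step of $C_r$ into a constant number of \textit{rounds}. In round $t$ there is a \textit{cell} $v$ for each $v\equiv t \pmod 2$. It applies a channel from a fixed finite list $\mathcal{O}$ to data qubits $v-1$ and $v$, or to just one of them at the ends of the line.

Our simulations consist of \textit{components}, each of which either implements a cell or carries a data qubit to its next cell. A component is \textit{attached} to the current locations of its data qubits. For an absolute constant $\kappa$, each component is attached to at most $\kappa$ locations, and each location to at most $\kappa$ components.

Every component will have an idealisation. Let $\mathcal{K}$ be the set of components, and let $p_U(F)$ be the output distribution when the components outside $F\subseteq\mathcal{K}$ are idealised. The next lemma adapts the usual fault-path expansion \cite{AB,AGP} so that it controls individual draws of $U$.

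\begin{lemma}
\label{lem:comp}
There is a constant $\eta>0$ for which the following holds. Suppose that

(i) for every $F$, $p_U(F)$ is the output distribution of $C_r$ with faults only at locations attached to $F$;

(ii) for every $T\subseteq\mathcal{K}$,
\begin{equation}
\label{eq:mixed}
\E\Big\|\sum_{R\subseteq T}(-1)^{|R|}p_U(\mathcal{K}\setminus R)\Big\|_1\le\eta^{|T|}.
\end{equation}
Then $\E\|p_U(\mathcal{K})-P_C\|_1\le\mathrm{poly}(S)\,2^{-2^r}$.
\end{lemma}

\begin{proof}
Define $m$ by M\"obius inversion, so that $p_U(F)=\sum_{J\subseteq F}m(J)$. Let $b(J)=1$ if faults at all locations attached to $J$ damage some root, and $b(J)=0$ otherwise. Write $b(J)=\sum_{T\subseteq J}c_T$. As $b$ is monotone, (i) gives $m(\emptyset)=P_C$, and $m(J)=0$ for every non-empty $J$ with $b(J)=0$. Therefore
\begin{equation*}
p_U(\mathcal{K})-P_C=\sum_J b(J)m(J)=\sum_T c_T\sum_{J\supseteq T}m(J).
\end{equation*}
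The inner sum is the alternating sum in (\ref{eq:mixed}), so it remains to bound $\sum_T|c_T|\eta^{|T|}$.

Build a polynomial for $b$, in the indicator variables of the components, by composing the multilinear polynomials of the vertices of the trees. Each variable has degree at most $\kappa$. The required sum is therefore at most the norm of this polynomial, where the norm adds the absolute coefficients with weight $\theta^{k}$ in degree $k$, and $\theta=\eta^{1/\kappa}$. This norm is submultiplicative.

Let $e_j$ be the largest norm at height $j$. Then $e_0\le(1+\theta)^\kappa-1$. The polynomial of a vertex in terms of its children has no constant or linear term, and its absolute coefficients sum to at most $3^A$. Hence $e_{j+1}\le3^Ae_j^2$ whenever $e_j\le 1$. Choosing $\eta$ so that $3^Ae_0\le1/2$ gives $e_r\le2^{-2^r}$. The disjunction of the roots has norm at most $(1+e_r)^{\mathrm{poly}(S)}-1$. Together with the trivial bound of $2$ on the distance, this proves the claim.
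\end{proof}

\begin{remark}
\label{rem:union}
There are $2^{O(S\log S)}$ targets of size $S$. Take $2^r$ to be a large multiple of $S^2$, so that $C_r$ has polynomial size. Then Lemma~\ref{lem:comp}, Markov's inequality and a union bound give Definition~\ref{def:universal}. One architecture, large enough for every $C_r$, serves all targets, with any surplus ignored.
\end{remark}

\begin{remark}
\label{rem:record}
We verify (\ref{eq:mixed}) by writing the process as a composition of channels that also act on a classical \textbf{record}. Each gate is drawn when it is first needed and is written into the record. The left side of (\ref{eq:mixed}) is then the total variation norm of a signed measure on gates and outputs. Suppose that each component consists of some of these channels, and define its \textbf{error} as the sum of their diamond distances from their idealisations. Telescoping within each component of $T$ bounds the norm by the product of the errors. This holds even if the channels of different components are interleaved.
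\end{remark}

\subsection{Preliminaries}

In the brickwork architecture, layer $t$ acts on the pairs $(i,i+1)$ with $i\equiv t\pmod2$. Write $[x;w]=\{x-w+1,\dots,x+w\}$. For even $x$, $w$ and $h$, a \textit{cone} with base $[x;w]$ and height $h$ starts at an odd layer, and its row $s$ consists of the gates on $[x;w+s-1]$, for $s=1,\dots,h$.

The model will keep the data inside disjoint cones, and measure every qubit outside them after every layer. Nothing leaves a cone before its top row. We may therefore run the outside first, and regard the qubits that enter through the sides of a cone as being in fixed, known basis states.

\begin{defn}
A \textbf{hop} of size $w\ge4$ is a cone with base $[x;w]$ and height $2w$, at the top of which every qubit outside $B=[x';w'-1]$ is measured. Here $x'$ and $w'$ are even, $|x'-x|\le w$ and $|w'-w|\le2$.
\end{defn}

Suppose that a data qubit is encoded in the base by an isometry $V$. An outcome $y$ gives a Kraus operator $K_y$ from the data qubit to $B$. Write its polar decomposition as $K_y=V_y|K_y|$, and put $p_y=\frac12\tr|K_y|^2$. The hop thus applies $|K_y|$ to the data qubit and re-encodes it by the known isometry $V_y$. Including the two measured qubits next to $B$, we regard it as encoded in $[x';w']$, ready for another hop. Below, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

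\begin{lemma}
\label{lem:hop}
There are constants $c_1,c_2>0$ such that, for every hop, every $V$ and all side inputs,
\begin{equation}
\label{eq:hop}
\E\sum_y\big\||K_y|-\sqrt{p_y}\,I\big\|_2^2\le c_1e^{-c_2w}.
\end{equation}
\end{lemma}

\begin{proof}
Since $(\sqrt a-\sqrt p)^2\le|a-p|$, each summand is at most $\sum_P|\tr(P|K_y|^2)|$, where $P$ runs over the three Pauli matrices. Fix $P$, and let $n_y$ be the number of measured qubits. By Cauchy--Schwarz it suffices to show that
\begin{equation*}
\mathcal{Z}=2^{n_y}\,\E\sum_y\big(\tr(P|K_y|^2)\big)^2
\end{equation*}
is exponentially small in $w$. This is the mean value obtained from two copies of the cone, each with $X=VPV^\dagger$ on its base, when the observable is $I+Z\otimes Z$ on the two copies of each measured qubit.

\textit{Labellings.} We use the standard second-moment expansion \cite{Nahum,Dalzell}. Average the gates from the top down. At each gate the observable becomes a combination of the identity $\mathsf{I}$ and the swap $\mathsf{F}$ of the two copies. Thus $\mathcal{Z}$ is a sum over labellings of the gates by $\mathsf{I}$ and $\mathsf{F}$, weighted as follows.
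\begin{itemize}
\item A top gate in $B$ has label $\mathsf{I}$. Any other top gate has either label, with weight $4/5$.
\item A lower gate whose two successors agree takes their label, with weight $1$.
\item A lower gate whose two successors disagree has either label, with weight $2/5$.
\end{itemize}
The weight of a labelling is then multiplied by an input factor. The pure side inputs contribute $1$. The base contributes $\|X_R\|_2^2$, where $X_R$ is the reduction of $X$ to the qubits below the bottom gates labelled $\mathsf{F}$. This factor is at most $\|X\|_1^2=4$. It vanishes if the bottom row is all $\mathsf{I}$, because $\tr X=0$.

\textit{Walls.} Place a wall between neighbouring gates of a row whose labels differ. Walls start only in the top row. On descending one row, a wall moves half a gate to the left or right, with weight $2/5$. Two walls that meet annihilate. Call a wall \textit{open} if it instead leaves through a side or survives in the bottom row. Call a labelling \textit{closed} if it has no open wall. In a closed labelling the \textit{rim}, consisting of the bottom row and the ends of all rows, has a single label.

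The closed labellings with rim $\mathsf{I}$ have total weight at most $1$. To see this, apply the same expansion with every input maximally mixed. The total is then $1$, all terms are non-negative, and these labellings have input factor $1$. If the swap is also placed on $B$, the total is $2^{-|B|}$ instead. Exchanging the two labels, it follows that our closed labellings with rim $\mathsf{F}$ have total weight at most $2^{-|B|}$.

An open wall that starts $j$ gates from the nearer end of the top row takes at least $j$ steps. The weight of a path of $k$ steps is $(4/5)^k$ times its probability under an unbiased walk. The open paths from this starting point therefore have total weight at most $(4/5)^j$. Summing over starting points gives at most $8$, so all sets of open walls have total weight at most $e^8$.

Call an open wall \textit{long} if it reaches the bottom row, or if it starts on one side of $B$ and leaves through the opposite side of the cone. A long wall takes at least $w$ steps. The top row has $3w-1$ gates, so long paths have total weight at most $3w(4/5)^w$.

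\textit{Summation.} Deleting the open walls of a labelling, while keeping $\mathsf{I}$ on $B$, leaves a closed labelling. That labelling and the deleted walls determine the original, and the weights multiply. If no deleted wall is long, the bottom row is unchanged. So a labelling that contributes to $\mathcal{Z}$ either has a long wall or leaves a closed labelling with rim $\mathsf{F}$. Hence
\begin{equation*}
\mathcal{Z}\le4e^8\big(2^{-|B|}+6w(4/5)^w\big).
\end{equation*}
As $|B|\ge2w-6$, the result follows.
\end{proof}

We next construct the processors. They too must be operated using only the choice of where to measure.

\begin{lemma}
\label{lem:proc}
For every even $w_0\ge4$ and every $\epsilon>0$ there are a cone with base $[0;m]$, containing the two \textbf{ports} $[\pm4w_0;w_0]$, and a set of \textbf{winning} values of its gates, with the following properties. The winning set has positive probability. Suppose that the gates are winning, that data qubits are encoded in the ports by any known isometries, and that the other inputs are basis states. Then the model can apply any $O\in\mathcal{O}$, leaving each output on a single qubit of its port and all other qubits in a predetermined basis state, with diamond-norm error at most $\epsilon$.
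\end{lemma}

\begin{proof}
We first describe ideal gates. Suppose that the circuit applies $2k$ Hadamard gates in succession to one qubit. The model measures the qubit at the start and after each pair of gates. It measures between the two gates of a pair exactly when the current value is not the one it wants. A correct value is preserved, and a wrong value is replaced by a uniformly random bit. The model can thus \textit{write} any bit into the qubit, with failure probability at most $2^{-k}$.

The ideal circuit has three parts. The first lets the model write a string $\pi$ into a register outside the ports. The second applies $\sum_\pi\ket{\pi}\!\bra{\pi}\otimes W_\pi$, where $W_\pi$ runs through a fine net of unitaries on the two ports. The third lets the model write $0$ into every qubit of $[0;m]$ except the outputs. The model picks $W_\pi$ close to a unitary that undoes the encodings and applies a dilation of $O$. For large $k$ and a fine enough net, the error is at most $\epsilon/2$.

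Every unitary is a product of nearest-neighbour gates, so this circuit fits into a finite cone, which we fill out with identities. Call the gates winning if their operator-norm distances from the ideal gates sum to less than $\epsilon/4$. This set is open and non-empty. Replacing the gates one at a time adds at most $\epsilon/2$ to the error.
\end{proof}

\subsection{Main result: universality of the brickwork circuit}

\begin{thm}
\label{thm:brick}
The one-dimensional brickwork architecture, with width and depth polynomial in $S$, is universal for the monitoring interface.
\end{thm}

\begin{proof}
\textit{Constants.} Let $\delta(w)=2(c_1e^{-c_2w})^{1/2}$. First choose an even $w_0\ge10$ with
\begin{equation}
\label{eq:taper}
2\sum_{w\ge w_0}\delta(w)\le\eta.
\end{equation}
Next take the cone of Lemma~\ref{lem:proc} with $\epsilon=\eta/2$. Let $h$ be its height and $q>0$ its winning probability. Finally, choose $M$ with $(1-q)^M\le\eta/4$, and set $\ell=2M(m+h)$. None of these depends on $S$.

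\textit{Processing.} Each round is simulated by a processing stage of $h$ layers, followed by a transport stage. Cell $v$ is assigned the $\ell$ qubits following position $18\ell v$. In the processing stage these hold $M$ disjoint translates of the cone. The model selects the first winning one, or the first one if none wins, and operates it as in Lemma~\ref{lem:proc}. Initially the data qubits are single qubits in state $\ket0$ in the selected ports. After the last processing stage they are measured, and the result is decoded.

\textit{Transport.} Data qubit $v$ must travel from the right port selected in cell $v$ to the left port selected in cell $v+1$, or the reverse. The distance between the centres of these ports is an even number between $16\ell$ and $19\ell$. The model covers it with a \textit{wire} of $2\ell$ hops, each shifting the centre by $8$ or $10$. The half-width of the encoding runs through
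\begin{equation*}
w_0,\ w_0+2,\ \dots,\ w_0+2\ell,\ \dots,\ w_0+2,\ w_0.
\end{equation*}
All wires use this sequence, so their hops are synchronised.

After $s$ hops the centre has advanced by at least $8s$, while the next cone has half-width less than $3(w_0+2s)$. A wire therefore never extends more than $3w_0$ behind its starting point. By the same count it never extends more than $3w_0$ beyond its end point. It thus lies strictly between the centres of the two processors that it joins, and different wires are disjoint.

\textit{Errors.} Condition on the gates of all processing stages, which fixes the geometry. We describe the process by the state of the data qubits and a record. The record holds the gates and the measured bits, except for outcomes internal to a processor, which are never used again. It determines the current encodings and the states of all other qubits. The evolution outside the cones acts only on the record.

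In this description a hop draws its gates, applies the instrument $\{|K_y|\}$ to one data qubit, and records the gates and $y$. Its idealisation applies $\{\sqrt{p_y}I\}$ instead, and so does not interact with the data. For fixed gates, the isometries $\sum_y\ket{y}\otimes|K_y|$ and $\sum_y\ket{y}\otimes\sqrt{p_y}I$ differ in operator norm by at most the square root of the sum in (\ref{eq:hop}). The gates of the hop are independent of the previous record, and Lemma~\ref{lem:hop} holds for every value of that record. The two channels are therefore within diamond distance $\delta(w)$. By (\ref{eq:taper}), each wire has error at most $\eta$, \textit{however large $\ell$ is}.

The idealisation of a processor applies $O$ and records the predetermined basis state. Its error is at most $\eta/2$ if the cell has a winner, and at most $2$ otherwise. These bounds are independent between cells and have mean at most $\eta$.

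Take the wires and processors as components. Condition (i) of Lemma~\ref{lem:comp} holds with the record as the environment. Remark~\ref{rem:record}, followed by an average over the processing stages, gives (ii). Remark~\ref{rem:union} then gives the required accuracy.

\textit{Running time.} Apart from compiling and decoding $C_r$, each decision of the model is one of finitely many finite-valued functions of a bounded number of gates. These functions involve only matrix products, polar decompositions and comparisons with fixed matrices, whose entries may be taken to be algebraic. They are therefore semialgebraic. Each is locally constant outside a null semialgebraic set, whose $2^{-k}$-neighbourhood has measure $2^{-\Omega(k)}$. Working to $k=\mathrm{poly}(S)$ digits thus reproduces every decision, except on a negligible set of $U$.
\end{proof}

\section{Input bits or measurement bases suffice at constant depth}
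\label{sec:shallow}

The wires above are confined by measuring everything around them. In the input and state interfaces the model cannot do this, because every qubit passes through all of its gates before it is measured. We must instead build a switch out of random gates. The two interfaces are treated together.

\subsection{A switch from a chain of random gates}

A \textit{step} acts on a carrier qubit and two fresh ancillas, which are then measured. It consists of five random gates, wired as in the standard decomposition of the Toffoli gate \cite{Sleator}, and it has a setting $a\in\{0,1\}$. In the input interface the ancillas start in $\ket{a,0}$. In the state interface they start in $\ket{0,0}$, and are measured in the $Z$ basis if $a=0$ and in the $X$ basis if $a=1$. Either way, the step applies an instrument $\{K^a_y\}$ of $2\times2$ matrices to the carrier.

A \textit{chain} consists of $L$ steps on the same carrier. Given a rule for the settings, let $\lambda$ be the smaller eigenvalue of the final state of the carrier, conditional on the outcomes, averaged over gates and outcomes. The carrier is taken to be maximally mixed at the start.

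\begin{lemma}
\label{lem:chain}
There are two rules, called on and off, each of which sets a step according to its own gates, such that $\lambda_\on>0$ and $\lambda_\off/\lambda_\on\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
For a $2\times2$ matrix $K$ with squared singular values $s\ge t>0$, define
\begin{equation*}
\Xi(K)=\E_u\frac{|\det K|^2}{\|Ku\|^2}=\frac{st\ln(s/t)}{s-t},
\end{equation*}
where $u$ is a uniformly random unit vector. This is, up to a factor $|\det K|$, the Harish-Chandra spherical function. It equals $t$ when $s=t$, and in general
\begin{equation}
\label{eq:xi}
t\le\Xi(K)\le t\,\big(1+\ln(s/t)\big).
\end{equation}
It extends continuously by zero to singular matrices. If $V$ is Haar random in $\mathrm{U}(2)$, then $VK'u$ has a uniformly random direction, and so
\begin{equation}
\label{eq:mult}
\E_V\,\Xi(KVK')=\Xi(K)\,\Xi(K').
\end{equation}

For one step put $f_a=\sum_y\Xi(K_y^a)$. The on rule chooses $a$ to maximise $f_a$, and the off rule chooses it to minimise $f_a$. Let $f_\on=\E\max_af_a$ and $f_\off=\E\min_af_a$.

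We claim that $f_\off<f_\on$. By continuity, and because the Haar measure has full support, it suffices to find one choice of gates with $f_0\ne f_1$. In the input interface, take a Toffoli gate controlled by the carrier and the first ancilla. In the state interface, take a CNOT from the carrier to an ancilla. In both cases one setting measures the carrier, giving $f_a=0$. The other has Kraus operators proportional to unitaries, giving $f_a=1$.

The distribution of a step is unchanged if a unitary is first applied to the carrier, and such a unitary does not affect $f_a$ or the chosen setting. By (\ref{eq:mult}) and induction, the expected sum of $\Xi$ over the Kraus operators of the chain is therefore $f^L$, where $f$ is $f_\on$ or $f_\off$.

A Kraus operator of the chain occurs with probability $(s+t)/2$ and leaves smaller eigenvalue $\mu=t/(s+t)$. By (\ref{eq:xi}) and Jensen's inequality,
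\begin{equation*}
2\lambda\le f^L\le2\,\E[\mu\ln(e/\mu)]\le2\lambda\ln(e/\lambda).
\end{equation*}
Hence $\lambda_\off\le f_\off^L$ and $\liminf_L\lambda_\on^{1/L}\ge f_\on$, which proves the lemma.
\end{proof}

\subsection{A switchboard}

A long chain may transmit very little entanglement even when it is on. We therefore place many chains in parallel: enough to transmit a great deal when they are on, but few enough to transmit almost nothing when they are off. Let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$.

\begin{lemma}
\label{lem:board}
For all $w$ and $M$, and either interface, there is a finite architecture with $2M$ \textbf{ports} of $w$ qubits each, with the following property. Given any two ports $i\neq j$, the model can measure all qubits outside the ports and then name unitaries $W_i$ and $W_j$ from a fixed finite set. If these were applied to ports $i$ and $j$, the first qubits of the two ports would be in the state $\ket\Phi$, with infidelity at most $2\cdot2^{-w/4}$ on average over gates and outcomes.
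\end{lemma}

The point is that the infidelity does not depend on $M$, although the other $2M-2$ ports are not measured.

\begin{proof}
For the moment allow Haar random unitaries on many qubits. Let $N=\lceil w/\lambda_\on\rceil$, $D=2^N$ and $d=2^w$. A \textit{source} prepares a Haar random state $\Psi$ on $2MN$ qubits, with $N$ qubits for each port. Each of these qubits passes through its own chain. For each port, a \textit{collector} then applies a Haar random unitary to the $N$ carriers and measures all but $w$ of them. The model turns on the chains of ports $i$ and $j$, and turns off the rest.

\textit{One port.} Suppose that the $N$ carriers start maximally mixed. Let $\sigma$ be their conditional state after the chains, and $\tau$ the conditional state of the port after the collector. Write $\|\cdot\|$ for the operator norm. The chains are independent, so $\E\|\sigma\|=(1-\lambda)^N$.

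The unnormalised outputs $\sigma_y$ of a collector $V$ are the $D/d$ diagonal blocks of $V\sigma V^\dagger$, and the average of $\|\tau\|$ over $y$ is $\sum_y\|\sigma_y\|$. Keeping only the top eigenvector of $\sigma$ shows that this sum is at least $\|\sigma\|$. For a port that is off, this gives
\begin{equation}
\label{eq:off}
\E(1-\|\tau\|)\le N\lambda_\off\le2w\,\lambda_\off/\lambda_\on.
\end{equation}
For a port that is on, write $\E_V(V\sigma V^\dagger)^{\otimes2}=\alpha\mathsf{I}+\beta\mathsf{F}$, where
\begin{align*}
\alpha&=\frac{D-\tr\sigma^2}{D(D^2-1)}\le\frac1{D^2},\\
\beta&=\frac{D\tr\sigma^2-1}{D(D^2-1)}\le\frac{\tr\sigma^2}{D^2}.
\end{align*}
Then $\E_V\|\sigma_y\|^2\le\E_V\tr\sigma_y^2=\alpha d+\beta d^2$. Since $\E\tr\sigma^2\le\E\|\sigma\|\le e^{-w}$, we obtain
\begin{equation}
\label{eq:on}
\E\|\tau\|\le\big(1/d+\E\tr\sigma^2\big)^{1/2}\le2^{(1-w)/2}.
\end{equation}

\textit{All ports.} Let $\Pi$ project the first qubits of ports $i$ and $j$ onto $\ket\Phi$. For an unnormalised vector $\phi$ on all the ports, put
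\begin{equation*}
e(\phi)=\min_{W_i,W_j}\|(I-\Pi)(W_i\otimes W_j)\phi\|^2.
\end{equation*}
Let $K_k$ be the total Kraus operator of the chains and collector of port $k$. The mean infidelity is the expected sum, over all outcomes, of $e((\bigotimes_kK_k)\Psi)$.

As $e$ is homogeneous of degree two, we may replace $\Psi$ by a complex Gaussian vector with covariance $I/D^{2M}$. Its image is Gaussian with covariance $\bigotimes_kK_kK_k^\dagger/D$. Each factor is the state $\tau_k$ of the one-port experiment, multiplied by its probability. The mean infidelity is therefore $\E\,e(g)$, where the $\tau_k$ are drawn independently from those experiments and $g$ is Gaussian with covariance $\bigotimes_k\tau_k$. (This is the Gaussian form of the Scrooge ensemble \cite{Scrooge}.)

Let $u$ be the tensor product of the top eigenvectors of the $\tau_k$ with $k\ne i,j$. Project those ports onto $u$ and its complement to write $g=g_0\otimes u+g_1$. Operators on ports $i$ and $j$ keep the two terms orthogonal, so $e(g)\le e(g_0\otimes u)+\|g_1\|^2$. By (\ref{eq:off}),
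\begin{equation*}
\E\|g_1\|^2\le\sum_{k\ne i,j}\E(1-\|\tau_k\|)\le4Mw\,\frac{\lambda_\off}{\lambda_\on}.
\end{equation*}
By Lemma~\ref{lem:chain}, we can choose $L$ to make this less than $\frac12 2^{-w/4}$.

Let $s_1\ge\dots\ge s_d$ be the Schmidt coefficients of $g_0$. On each side, map the Schmidt vectors numbered $2k-1$ and $2k$ to $\ket0\ket k$ and $\ket1\ket k$. This shows that
\begin{equation*}
e(g_0\otimes u)\le\tfrac12\sum_k(s_{2k-1}-s_{2k})^2\le\tfrac12s_1^2.
\end{equation*}
Given the $\tau_k$, the vector $g_0$ is Gaussian with covariance $c\,\tau_i\otimes\tau_j$ for some $c\le1$. Wick's formula gives $\E\sum_ks_k^4=c^2(\tr\tau_i^2+\tr\tau_j^2)\le\|\tau_i\|+\|\tau_j\|$. With (\ref{eq:on}) and Cauchy--Schwarz, $\E\,e(g_0\otimes u)\le2^{-w/4}$. The mean infidelity is thus less than $\frac32 2^{-w/4}$.

\textit{Two-qubit gates.} After averaging over the chains, the infidelity is a bounded continuous function of the source and collector unitaries. On a fixed number of qubits, a random brickwork circuit converges weakly to the Haar measure as its depth grows. Indeed, the support of two layers contains the identity and generates the unitary group, so the Kawada--It\^o theorem applies \cite{Kawada}. We may therefore replace the source and collectors by brickwork circuits of finite depth, at arbitrarily small cost. At a further arbitrarily small cost, we restrict $W_i$ and $W_j$ to a finite net, and approximate the measurable rules of the model by tables that read finitely many digits of the gates.
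\end{proof}

\subsection{Universality at constant depth}

\begin{thm}
\label{thm:shallow}
For each of the input interface and the state interface, there is a universal family of architectures of constant depth. These architectures are periodic, and their gates have bounded range in the plane.
\end{thm}

\begin{proof}
We run $C_r$ by teleportation, as in Refs.~\cite{GC,VC}. Choose $w$ so that $2(2\cdot2^{-w/4})^{1/2}\le\eta$.

\textit{Nodes.} A node has two incoming and two outgoing ports of $w$ qubits. A \textit{task} is a measurement of the following form. Apply to each port a unitary from the finite set of Lemma~\ref{lem:board}, which we fix as a net depending only on $w$. Apply Pauli corrections, and then some $O\in\mathcal{O}$, to the first qubits of the incoming ports. Measure each of these qubits in the Bell basis, together with the first qubit of the corresponding outgoing port. In the first round the incoming qubits are replaced by $\ket0$. In the last round the data are measured in the computational basis instead. Unused ports are ignored.

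There are finitely many tasks, so one finite circuit can perform any of them on demand. In the input interface, it reads the name of the task from its own input bits. In the state interface, it attaches the ports to a sufficiently large cluster state, on which adaptive single-qubit measurements carry out the task \cite{RBB}. A \textit{candidate} is a copy of this circuit with random gates. It is \textit{winning} if finitely many digits of its gates certify that its unitary is within $\eta/4$ of the ideal one. This has some probability $q>0$, and a winning candidate performs every task with diamond-norm error at most $\eta/2$. Choose $M$ with $(1-q)^M\le\eta/4$.

\textit{Architecture.} Give each cell of each round $M$ candidates. For each passage of a data qubit from one cell to the next, provide a switchboard, and attach one of its $2M$ ports to each candidate of the two cells. All switchboards act in parallel, followed by all candidates. Lay the cells out in the plane, with the round as the second coordinate. Every part has constant size, so the architecture is periodic, of constant depth and of bounded range.

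\textit{Model.} The model selects the first winner in each cell, or the first candidate if none wins. It sets each switchboard to join the two selected candidates, and reads its outcomes. It then operates the selected candidates round by round. Each task is determined by the switchboard outcomes and by the Bell outcomes of the previous round. This order is allowed in the input interface, because the past light cone of a candidate contains only its own inputs and those of its switchboards. The other candidates act on separate qubits, and their outcomes are ignored.

\textit{Errors.} The components are the selected candidates and the switchboards. An idealised candidate performs its task exactly. An idealised switchboard produces the same outcomes as the real one, but leaves the ports in a nearest pure state for which $W_i\otimes W_j$ yields $\ket\Phi$ exactly.

Identify the travelling data qubit with the first qubit of the receiving port, taken after $W_j$ and the Pauli correction. Regard everything else as the environment. Ideal components then implement their cells and teleport the data exactly, while a real component touches only its own data qubits and the environment. This is condition (i) of Lemma~\ref{lem:comp}.

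Now condition on the gates of the candidates. Pure states with infidelity $\gamma$ are at distance $2\sqrt\gamma$ in trace norm. By Lemma~\ref{lem:board} and the choice of $w$, each switchboard therefore has error at most $\eta$. The error bounds of the cells are independent with mean at most $\eta$, as in Theorem~\ref{thm:brick}. Remarks~\ref{rem:record} and \ref{rem:union} complete the proof.
\end{proof}

\begin{corollary}
In Theorem~\ref{thm:shallow} one may draw the gates of a single period and repeat them across the plane. For suitable constants, with probability at least $0.99$, this one draw of finitely many gates simulates every target of every size $S$ to within $2^{-S}$.
\end{corollary}

\begin{proof}
A period contains two cells and four switchboards. Carry out the construction with $\eta/600$ in place of $\eta$. By Markov's inequality, with probability at least $0.99$ all six components have error at most $\eta$ for the gates actually drawn. Fix such gates. Then (\ref{eq:mixed}) holds without the expectation, and Lemma~\ref{lem:comp} applies to every target.
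\end{proof}

\begin{corollary}
Take any architecture and interface from Theorem~\ref{thm:brick} or \ref{thm:shallow}. Suppose that a randomised polynomial-time algorithm, given $U$, can play the part of the quantum device. Suppose further that, for at least $9/10$ of all $U$, its transcript with any model is within $1/10$ of the true transcript in total variation distance. Then $\mathsf{BPP}=\mathsf{BQP}$.
\end{corollary}

\begin{proof}
Take a target that decides the given instance with error at most $1/100$. Draw $U$ classically, to the precision required, and run the model against the algorithm. For large $S$ the total error is less than $1/3$.
\end{proof}

\section{Discussion}

An untrained circuit need not be well matched to a problem in order to help with it. With feedback, the classical model can do all of the matching after the gates have been drawn, and in polynomial time. One draw then reproduces every quantum classifier and every quantum generative model up to a given size, including models whose circuits were obtained by training. If factoring has no polynomial-size classical circuits, for example, the untrained resource reduces its classical cost from superpolynomial to polynomial.

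This is consistent with the earlier negative results. Efficient quantum computations form a vanishing fraction of the effects over which Ref.~\cite{Herbert} averages. The states of Ref.~\cite{BMW} contain exponentially more randomness than the controller can describe, whereas our model reads every gate. The algorithm of Ref.~\cite{Angrisani} concerns observables fixed independently of the gates, and ours depend on them throughout. For the state interface, the comparison is sharp: one Haar random unitary on the whole register is useless, while suitably wired Haar random two-qubit gates are universal.

The results have clear limits. The constants are enormous, because a winning processor is very rare, so the constructions are not practical proposals. The model is computed from a description of the gates and the target, and nothing is claimed about learning it from data. The device is also assumed to be noiseless.

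Two questions remain open. The first is whether the ordinary two-dimensional brickwork architecture is universal for the state interface at some constant depth. The second is whether feedback is necessary. Both constructions pass measurement outcomes to later processors through the classical model, and they do not settle what can be achieved when the whole input must be supplied before any output is read.

\end{document}
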